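\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\grid}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{The minimax rate for the shape parameter of\\ Brown--Resnick tail dependence on fine grids}
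\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator of tail dependence based on the $k$ largest of $n$ observations typically has stochastic error $k^{-1/2}$ and bias $(k/n)^\beta$, which limits its rate to $n^{-\beta/(2\beta+1)}$. We determine how far a large number of sites can lift this barrier for the shape parameter $\alpha$ of the isotropic Brown--Resnick model. The data are $n$ independent fields with unknown continuous margins on a regular grid of $d$ sites in $[0,1]^D$. The model need only hold in the limit: given an exceedance of probability $t$ at a reference site, the field is within $O(t^\beta)$ of its limit in a sitewise coupling distance. For known $\beta$, we find the minimax rate with no restriction linking $n$ and $d$. The bounds match up to constants, or up to logarithms at two critical values of $\beta$. A fine grid gains a power of $n$ if and only if $\beta>\alpha/(2D)$. Beyond the second critical value, a bounded number of extremes suffices on fine enough grids. In the plane, at $\alpha=\beta=1$, the rate is $\max(n^{-1/3}d^{-1/4},n^{-1/2}d^{-1/16},n^{-3/5})$. A rank-based least squares estimator with continuously updated weights attains the rate. We also determine when unknown margins cost a power of $n$.
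\end{abstract}

\section{Introduction}

Radar images and climate model output provide a moderate number of replicates of a spatial field, each at a very large number of sites. The tail dependence of such data is commonly described by the Brown--Resnick model with semi-variogram $\gamma(s)=(\norm{s}/\rho)^\alpha$ \citep{ksh}. The shape parameter $\alpha$ governs the roughness of extreme events and the decay of tail dependence at short distances.

\citet{ekks,eks} fit this model by matching rank-based estimates of the stable tail dependence function with their parametric counterparts. They leave the margins unspecified and assume only a domain-of-attraction condition. In the simulations of \citet{eks}, the estimate of $\alpha$ improves when the grid is enlarged from 12 to 150 sites. Their theory, however, keeps the dimension fixed and gives the rate $k^{-1/2}$, where $k$ is the number of extremes used. If the limit model is approached at rate $t^\beta$, the best choice of $k$ leads to the classical rate $n^{-\beta/(2\beta+1)}$ of \citet{hw} and \citet{dh}. This leaves open whether high dimension can change the rate, and how the threshold should then be chosen.

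Existing results in growing dimension address other questions. \citet{bcev} linearize empirical tail dependence functions uniformly over very many margins, at the usual scale $k^{-1/2}$. \citet{cr} study composite likelihood under fixed-domain sampling, for an exactly max-stable field with known margins. For Gaussian processes, minimax rates for the Hurst index are known when the process is observed with independent noise \citep{gh}. In the present problem each site has its own unknown margin, and the approximation error may depend on the field in an arbitrary way.

Our aim is to find the minimax rate for $\alpha$ on regular grids in a fixed cube of $\RR^D$, under a second-order condition of known index $\beta$ (Definition~\ref{def}). Put $H=\alpha/2$. The rate is the smallest value, over the number of extremes $k$ and the available meshes $h$, of
\begin{equation}\label{eq:three}
 \max\Bigl\{\,(k/n)^\beta h^{-H},\ \ (kh^{-D})^{-1/2},\ \ (k^2h^{H-D})^{-1/2}\Bigr\}.
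\end{equation}
The first term compares the approximation error with the size of an increment. The second counts the increments. The third counts the occasions on which two extreme events change order between neighbouring sites. We prove that a rank-based estimator attains this rate and that no estimator improves on it, except possibly by logarithms at two values of $\beta$.

Three regimes result. For $\beta<H/D$, additional sites never improve the classical rate. For $H/D<\beta<2H/(D-H)$, they improve it by a power of $n$, up to a critical resolution. For larger $\beta$, the gain continues until the best $k$ is bounded, so that it is no longer an intermediate sequence. For the perturbed Brown--Resnick process of \citet{eks}, sampled finely on a fixed square, $\alpha=1$ can be estimated from ranks at rate $n^{-3/5}$ instead of $n^{-1/3}$.

Several ingredients are borrowed. Conditioning on a single site is the approach of \citet{emks}. Tail versions of Kendall's tau were studied by \citet{aghp}, and level crossings were used to estimate roughness by \citet{fhw}. Our weights perform a Richardson extrapolation. The lower bound adapts the revealment argument of \citet{ss} to the Fisher information of ranks; see \citet{dm} for a related entropy bound in percolation. The passage from ranks to arbitrary estimators uses Ramsey's theorem in the manner of \citet{msm}.

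Section~\ref{sec:main} introduces the estimator and states the upper and lower bounds. Section~\ref{sec:ex} works out the example just mentioned. The appendix contains the proofs.

\section{Inference on the shape parameter}\label{sec:main}

\subsection{Setup}

Fix $D\ge1$. For $N\ge2$, let $\grid=\{0,1/N,\ldots,1\}^D$, a grid of $d=(N+1)^D$ sites. We observe independent random vectors $X_i=(X_i(s))_{s\in\grid}$, $i=1,\ldots,n$, whose common distribution $F$ has continuous margins.

We parametrize the semi-variogram by $\theta=(H,\sigma)$, where $H=\alpha/2$ and $\sigma^2=2\rho^{-\alpha}$. The parameter set is a nondegenerate rectangle $\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(0,1)\times(0,\infty)$. Let $B$ be a fractional Brownian field, that is, a centred Gaussian field with $B(0)=0$ and $\Var\{B(s)-B(s')\}=\norm{s-s'}^{2H}$. The Brown--Resnick stable tail dependence function is
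\[
 \ell(x;\theta)=\EE\max_{s\in\grid}x_s\exp\{\sigma B(s)-\gamma(s)\},\qquad x\in[0,\infty)^{\grid}.
\]
On the exponential scale, the excess field given a high exceedance at the origin converges to $E+\sigma B-\gamma$, with $E$ standard exponential and independent of $B$; see \citet{emks}. The drift can be absorbed in the margins, which leaves
\[
 Z(s)=E+\sigma B(s).
\]
Our second-order condition quantifies this convergence. Fix $\beta>0$ and $A>0$.

\begin{defn}\label{def}
Let $X^t$ be distributed as $X_1$ given that $X_1(0)$ exceeds its $(1-t)$-quantile. The class $\FF_N(\theta)$ consists of the distributions $F$ with stable tail dependence function $\ell(\,\cdot\,;\theta)$ that have the following property. For every $t\in(0,1]$, there are strictly increasing functions $T_{t,s}$ and a coupling of $X^t$ and $Z$ such that
\begin{equation}\label{eq:so}
 \max_{s\in\grid}\EE\min\bigl\{1,\,|T_{t,s}(X^t(s))-Z(s)|\bigr\}\le At^\beta .
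\end{equation}
\end{defn}

The condition concerns the copula only. The error in \eqref{eq:so} need not be smooth in $s$, centred, or independent of $Z$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $D,\Theta,\beta,A$, and in lower bounds on the point $\theta_0$ under consideration. They never depend on $n$, $N$, $k$, $h$ or $F$.

\subsection{A continuous updating estimator based on discordances}

Let $2\le k<n$. Select the $k$ observations that are largest at the origin and relabel them $X_1,\ldots,X_k$, keeping their original order. The fraction of pairs that are ordered differently at two sites is
\[
 \widehat\tau(s,s')=\binom k2^{-1}\sum_{1\le i<j\le k}\ind\bigl[\{X_i(s)-X_j(s)\}\{X_i(s')-X_j(s')\}<0\bigr].
\]
Let $\tau(s,s';\theta)$ be the probability of the same event for two independent copies of $Z$. Let $e_1$ be the first unit vector, and put $s_1=e_1$ and $s_2=N^{-1}\lfloor N/2\rfloor e_1$. The initial estimator is
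\[
 \widetilde\theta=(\widetilde H,\widetilde\sigma)\in\argmin_{\theta\in\Theta}\sum_{j=1}^2\{\widehat\tau(0,s_j)-\tau(0,s_j;\theta)\}^2 .
\]

Next we define the weights. Put $\kappa=\min(H_-,1-H_+)$ and fix an integer $m$ with $m\kappa\ge D+2$. With $J=m(m+1)/2$, define $w_0(H),\ldots,w_J(H)$ by
\begin{equation}\label{eq:poly}
 \Pi_H(z)=\sum_{j=0}^Jw_j(H)z^j=\prod_{p,q\ge0,\ p+q<m}\bigl(z-2^{H+pH+q(1-H)}\bigr).
\end{equation}
These weights cancel the leading effects of the large-scale features of a field on its discordances. What remains is weakly dependent across sites.

Let the mesh $h\in(0,1]$ be a multiple of $1/N$. Let $h_0$ and $r_0$ be sufficiently small constants, depending on $D$ and $\Theta$. If $h>h_0$, set $\widehat H_{k,h}=\widetilde H$. Otherwise put $\grid_h=h\mathbb Z^D\cap[1/4,1/2]^D$ and
\[
 \widehat K_j=\frac1{|\grid_h|}\sum_{s\in\grid_h}\widehat\tau(s,s+2^jhe_1),\qquad
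 \widehat\Psi(H)=\sum_{j=0}^Jw_j(H)\widehat K_j .
\]
Define $K_j(\theta)$ likewise from $\tau(\cdot,\cdot\,;\theta)$, and let $\mu(\theta)=\sum_jw_j(H)K_j(\theta)$. The estimator is
\begin{equation}\label{eq:est}
 \widehat H_{k,h}\in\argmin_{H'\in[H_-,H_+],\ |H'-\widetilde H|\le r_0}\bigl\{\widehat\Psi(H')-\mu(\widetilde\theta)\bigr\}^2 .
\end{equation}
It depends on the ranks only. As in \citet{eks}, the weights vary with the parameter during the minimization.

\subsection{The minimax rate}

For $k,h>0$, put
\[
 I(k,h)=\min\{kh^{-D},\,k^2h^{H-D}\}.
\]

\begin{thm}[Error bound]\label{thm:up}
For all $\theta\in\Theta$ and $F\in\FF_N(\theta)$, all $k$ and $h$ as above, and all $x\ge1$,
\[
 \PP\Bigl[|\widehat H_{k,h}-H|>x\bigl\{(k/n)^\beta h^{-H}+I(k,h)^{-1/2}\bigr\}\Bigr]\le C\,(x^{-1}+k^{-1}).
\]
\end{thm}

Optimizing over real $k$ and $h$ leads to the rate announced in \eqref{eq:three},
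\begin{equation}\label{eq:eps}
 \eps_{n,N}(H)=\min_{1\le k\le n,\ 1/N\le h\le1}\max\bigl\{(k/n)^\beta h^{-H},\,I(k,h)^{-1/2}\bigr\}.
\end{equation}
The following theorem is our main result. In it, the bound beyond which $n$ counts as large does not depend on $N$.

\begin{thm}[Minimax rate]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] For every $\eta>0$, there are a constant $C_\eta$ and a rank-based estimator $\widehat H$, which uses $\beta$ but not $\theta$, such that for all large $n$ and all $N\ge2$,
\[
 \sup_{\theta\in\Theta}\ \sup_{F\in\FF_N(\theta)}\PP\bigl[|\widehat H-H|>C_\eta\,\eps_{n,N}(H)\bigr]\le\eta .
\]
\item[(ii)] Let $\theta_0=(H_0,\sigma_0)$ be an interior point of $\Theta$, and suppose that $\beta$ is neither $H_0/D$ nor $2H_0/(D-H_0)$. For all large $n$, all $N\ge2$ and every estimator $\widehat H$, rank-based or not,
\[
 \sup_{\norm{\theta-\theta_0}\le1/\log n}\ \sup_{F\in\FF_N(\theta)}\PP\bigl[|\widehat H-H|\ge c\,\eps_{n,N}(H)\bigr]\ge\tfrac14 .
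\]
At the two excluded values of $\beta$, this holds with $c$ replaced by $(\log n)^{-C}$.
\end{enumerate}
\end{thm}

The minimum in \eqref{eq:eps} can be computed. Put
\[
 R_1(N)=\bigl(nN^{D-H/\beta}\bigr)^{-\beta/(2\beta+1)},\qquad
 R_2(N)=\bigl(n^2N^{D-H-2H/\beta}\bigr)^{-\beta/(2\beta+2)} .
\]

\begin{cor}[Three regimes]\label{cor}
We have
\[
 \eps_{n,N}(H)=\begin{cases}
 n^{-\beta/(2\beta+1)} & \text{if }\beta\le H/D,\\[2pt]
 \max\{R_1(N),\,n^{-\beta(D+H)/(D+3H+2\beta H)}\} & \text{if }H/D<\beta\le 2H/(D-H),\\[2pt]
 \max\{R_1(N),\,R_2(N),\,n^{-\beta(D-H)/(D+H)}\} & \text{if }\beta>2H/(D-H).
 \end{cases}
\]
In the second regime the rate stops improving at $N_1=n^{2\beta/(D+3H+2\beta H)}$. In the third it stops improving at $N_2=n^{2\beta/(D+H)}$, and from there on the minimum in \eqref{eq:eps} is attained at $k=1$.
\end{cor}

In the last case, Theorem~\ref{thm:up} yields the optimal rate with a fixed $k$, determined by the confidence level. The results concern rates only. We make no claim about the best constants, limit distributions or adaptation to an unknown $\beta$.

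\subsection{The price of unknown margins}

In the fixed-dimensional theory, ranking the data changes asymptotic variances but not rates. On a fine grid it can change the rate. Let $\FF^0_N(\theta)\subset\FF_N(\theta)$ be the subclass for which \eqref{eq:so} holds with affine maps $T_{t,s}$ whose slope does not depend on $s$. This is a model for the logarithms of heavy-tailed data with a common tail index and site-specific scales. Define $\eps^0_{n,N}(H)$ by \eqref{eq:eps} with $I(k,h)$ replaced by $kh^{-D}$.

\begin{thm}[Affine margins]\label{thm:aff}
Theorem~\ref{thm:main} holds for $\FF_N^0$ and $\eps^0_{n,N}$, except that the estimator in (i) is not rank-based and that the only excluded value in (ii) is $\beta=H_0/D$. Moreover, $\eps^0_{n,N}(H)=n^{-\beta/(2\beta+1)}$ if $\beta\le H/D$, and otherwise
\[
 \eps^0_{n,N}(H)=\max\{R_1(N),\,n^{-\beta D/(D+2H)}\}.
\]
\end{thm}

Thus, for $\beta>H/D$, the two rates coincide as long as $N\le N_1$. They differ by a power of $n$ once $N/N_1$ grows like a power of $n$.

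\section{The perturbed Brown--Resnick process}\label{sec:ex}

Let $Y$ be the Brown--Resnick process with parameter $\theta$ and unit Fr\'echet margins. Following \citet[Section~3.2]{eks}, let $X(s)=Y(s)+|\epsilon(s)|$, where the $\epsilon(s)$ are independent $\mathcal N(0,1/4)$ variables, independent of $Y$. Their grids have unit spacing and growing extent, whereas here the domain is fixed.

\begin{prop}\label{prop:ex}
There is a constant $A$, not depending on $N$, such that with $\beta=1$ the law of $X$ belongs to $\FF_N(\theta)$ and the law of $\log X$ belongs to $\FF^0_N(\theta)$.
\end{prop}

For $D=2$ and $\alpha=\beta=1$, the solution of \eqref{eq:eps} is as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
grid & rate & number of extremes & mesh\\
\midrule
$N\le n^{4/9}$ & $n^{-1/3}N^{-1/2}$ & $n^{2/3}N^{-1}$ & $1/N$\\
$n^{4/9}\le N\le n^{4/5}$ & $n^{-1/2}N^{-1/8}$ & $n^{1/2}N^{-5/8}$ & $1/N$\\
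$N\ge n^{4/5}$ & $n^{-3/5}$ & bounded & $n^{-4/5}$\\
\bottomrule
\end{tabular}
\end{center}
The threshold should therefore be raised as sites are added. The rate is faster than $n^{-1/2}$ as soon as $d/n^{2/3}\to\infty$. With affine margins, the final rate is $n^{-2/3}$. The upper bounds apply to this particular process, while the lower bounds refer to the classes that contain it.

\appendix
\section{Proofs}

\subsection{A decomposition by scale}

Let $\psi\ge0$ be a smooth radial function on $\RR^D$, supported in the ball of radius $1/2$, with $\int\psi^2=1$. Put $\chi=\psi*\psi$. Let $\mathcal W$ be Gaussian white noise on $\RR^D\times(0,\infty)$ with intensity $u^{-D-1}\diff x\diff u$. The field with \emph{amplitude} $a(\cdot)$ is
\begin{equation}\label{eq:V}
 V(s)=\int a(u)\{\psi((s-x)/u)-\psi(x/u)\}\,\mathcal W(\mathrm dx,\mathrm du).
\end{equation}
It satisfies
\begin{equation}\label{eq:vario}
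 \Var\{V(s)-V(s')\}=2\int_0^\infty a(u)^2\{1-\chi((s-s')/u)\}\frac{\mathrm du}u .
\end{equation}
Hence $\sigma B$ has amplitude $a_\theta(u)=\sigma c_Hu^H$, for a constant $c_H>0$ that is smooth in $H$.

Let $V_r$ be the part of \eqref{eq:V} with $u>r$. It is a smooth field. Let $U_r(s)=\int_{u\le r}a(u)\psi((s-x)/u)\diff\mathcal W$. This field is stationary and independent of $V_r$, and its values on sets more than $r$ apart are independent. We have $V=V_r+U_r-U_r(0)$. If $a=a_\theta$, then $U_r(s+r\,\cdot)$ and $V_r(s+r\,\cdot)-V_r(s)$ are distributed as $r^HU_1$ and $r^HV_1$, respectively.

\subsection{Upper bounds}

In this subsection $a=a_\theta$. Put $U=\sqrt2\,U_1$. For $z\in\RR$ and $f\in C^{m+1}[0,1]$ with $f(0)=0$, define
\[
 \pi(\lambda;z,f)=\PP\bigl[\{z+U(0)\}\{z+f(\lambda)+U(\lambda e_1)\}<0\bigr].
\]
Write $\norm f$ for the norm of $f$ in $C^{m+1}[0,1]$.

\begin{lem}\label{lem:exp}
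There are a constant $\lambda_0>0$ and coefficients $c_{pq}(z,f)$ such that, for $\lambda\le\lambda_0$ and $0\le m'\le m$, the remainder
\[
 R(z)=\pi(\lambda;z,f)-\sum_{p+q<m'}c_{pq}(z,f)\,\lambda^{H+pH+q(1-H)}
\]
satisfies $\sup|R|+\int|R|\le C(1+\norm f)^{m'+1}\lambda^{H+m'\kappa}$. The coefficient $c_{00}(z,f)$ is $\EE|\mathcal N(0,2\sigma^2)|$ times the density of $U(0)$ at $z$.
\end{lem}

\begin{proof}
By \eqref{eq:vario}, $\Var\{\sqrt2\,V_1(\lambda e_1)\}=\lambda^2g(\lambda)$, where $g$ is smooth on $[0,1]$ with derivatives bounded uniformly in $\theta$. Put $x=\lambda^H$ and $y=\lambda^{1-H}$, so that $\lambda=xy$. Further, put $f_1(\lambda)=f(\lambda)/\lambda$ and
\[
 v_2=2\sigma^2-y^2g(xy),\qquad v_1=\Var U(0)-x^2v_2/4 .
\]
Consider the two factors in the definition of $\pi$. Their average is $\mathcal N(z+f(xy)/2,v_1)$, and their difference divided by $x$ is $\mathcal N(yf_1(xy),v_2)$. These two variables are independent, because $U$ is stationary. The factors have opposite signs exactly when the average is smaller in modulus than half the difference. Writing $\phi_v$ for the $\mathcal N(0,v)$ density, we obtain $\pi=x\,\Phi(x,y)$ with
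\[
 \Phi(x,y)=\iint_{|\zeta|<|\omega|/2}\phi_{v_1}\bigl(x\zeta-z-f(xy)/2\bigr)\,\phi_{v_2}\bigl(\omega-yf_1(xy)\bigr)\diff\zeta\diff\omega .
\]
Now let $(x,y)$ vary freely in a small square at the origin on which $v_1$ and $v_2$ are bounded away from zero. Each partial derivative of order $m'$ of the integrand is bounded by
\[
 C(1+\norm f+|\zeta|)^{m'}\exp\bigl[-c\{x\zeta-z-f(xy)/2\}^2-c\{\omega-yf_1(xy)\}^2\bigr].
\]
So the corresponding derivative of $\Phi$ is at most $C(1+\norm f)^{m'+1}$, both uniformly in $z$ and in $L^1(\mathrm dz)$. Apply Taylor's formula with integral remainder at $(0,0)$, and note that $x,y\le\lambda^\kappa$.
\end{proof}

A superscript $\circ$ marks statistics computed from independent copies $Z_1,\ldots,Z_k$ of $Z$.

\begin{lem}\label{lem:mom}
For $h\le h_0$, uniformly in $\theta\in\Theta$:
\begin{enumerate}
\item[(a)] $K_j(\theta)=b_h\,(2^jh)^H+O(h^{H+\kappa})$, where $b_h\in[c,C]$ does not depend on $j$;
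\item[(b)] $\Var\widehat K_j^\circ\le Ch^{2H}/k$ and $\Var\widehat\Psi^\circ(H)\le Ch^{2H}/I(k,h)$;
\item[(c)] $\norm{\nabla\mu(\theta)}\le Ch^{1+D/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $r\le1/8$, let $\mathcal G_r$ be generated by $E$, $V_r$ and $U_r(0)$ for all copies. Call $\{s+\lambda e_1:0\le\lambda\le2^Jh\}$ the stencil of $s\in\grid_h$. It lies at distance at least $1/4$ from the origin, so the fields $U_r$ on it are independent of $\mathcal G_r$. Put $\Delta=Z_1-Z_2$. By scaling, for $\lambda\le r$,
\begin{equation}\label{eq:cond}
 \PP[\Delta(s)\Delta(s+\lambda e_1)<0\mid\mathcal G_r]=\pi(\lambda/r;z_s,f_s).
\end{equation}
Here $r^Hz_s$ is $E_1-E_2$ plus a function of the Gaussian fields. The function $f_s$ depends on the Gaussian fields only and is distributed as $\sqrt2\,V_1(\cdot\,e_1)$. All derivatives of $V_1$ are stationary Gaussian fields with bounded variances. By Sobolev's inequality, every moment of $\norm{f_s}$ is therefore bounded.

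Take $r=1/8$. Lemma~\ref{lem:exp} with $m'=1$ gives (a). Since $\sum_jw_j(H)(2^jh/r)^\nu=(h/r)^\nu\Pi_H(2^\nu)$, the weights annihilate all the main terms of the expansion with $m'=m$. Therefore
\begin{equation}\label{eq:mu}
 |\mu(\theta)|\le Ch^{H+m\kappa}\le Ch^{D+2+H_-}.
\end{equation}

For (b), let $g_s^{12}$ be either one discordance indicator of $(Z_1,Z_2)$ at $(s,s+2^jhe_1)$, or the sum of these indicators with weights $w_j(H)$. Put $m'=0$ in the first case and $m'=m$ in the second. Define $g_s^{13}$ likewise. We claim that, with $r=\max\{h,\norm{s-s'}/(8\sqrt D)\}$,
\begin{equation}\label{eq:cov}
 |\EE g_s^{12}g_{s'}^{13}|\le Ch^{2H}(h/r)^{2m'\kappa},\qquad
 |\EE g_s^{12}g_{s'}^{12}|\le Ch^{H}(h/r)^{H+2m'\kappa}.
\end{equation}
Suppose first that $r/h$ exceeds a large constant. The two stencils are then more than $r$ apart, so the two factors are conditionally independent given $\mathcal G_r$. By \eqref{eq:cond} and Lemma~\ref{lem:exp}, $\EE[g_s^{12}\mid\mathcal G_r]$ is a function of $z_s$ whose supremum norm and $L^1$ norm are at most $C(1+\norm{f_s})^{m'+1}(h/r)^{H+m'\kappa}$. The density of $E_2$ is at most one, so integration over $E_2$ gains a factor $r^H$. For the first inequality, integrate over $E_2$ and $E_3$. For the second, integrate one factor over $E_2$ and bound the other by its supremum.

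If $r/h$ is bounded, note that $g_s^{12}\ne0$ implies $|\Delta(s)|\le\sum_j|\Delta(s+2^jhe_1)-\Delta(s)|$. The right-hand side has $L^2$ norm $O(h^H)$ and does not involve $E_2$. The same integrations give \eqref{eq:cov}.

Now average \eqref{eq:cov} over $s,s'\in\grid_h$. For $m'=0$ both averages are $O(h^{2H})$, because $H<D$. For $m'=m$ they are $O(h^{2H+D})$ and $O(h^{H+D})$. The variance of a $U$-statistic with kernel $G$ of degree two is at most $4k^{-1}\EE G^{12}G^{13}+4k^{-2}\EE(G^{12})^2$. This proves (b).

For (c), let $\lambda=2^jh$. The number $\tau(s,s+\lambda e_1;\theta)$ is the integral of a bounded function, free of $\theta$, against the normal law of $\sigma(B(s),B(s+\lambda e_1)-B(s))$. The first two $\theta$-derivatives of the two log standard deviations are $O(|\log h|)$. The correlation is
\[
 \frac{\norm{s+\lambda e_1}^{2H}-\norm s^{2H}-\lambda^{2H}}{2\norm s^H\lambda^H},
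\]
which is $O(h^\kappa\log^2h)$ together with its first two derivatives. Hence the second derivatives of $\mu$ are $O(\log^2h)$. Compare a partial derivative of $\mu$ with a difference quotient of step $h^{(D+2+H_-)/2}$ inside $\Theta$. By \eqref{eq:mu}, the derivative is $O(h^{(D+2+H_-)/2}\log^2h)$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $t$ be the exceedance probability of the $(k+1)$-th largest value at the origin. It is a uniform order statistic, so $\EE t^\beta\le C(k/n)^\beta$. Given $t$, the selected observations are independent copies of $X^t$. Couple them independently with $Z_1,\ldots,Z_k$ as in \eqref{eq:so}, and put $\zeta_i(s)=T_{t,s}(X_i(s))-Z_i(s)$.

The signs of $X_1(s)-X_2(s)$ and $\Delta(s)$ can differ only if $|\Delta(s)|\le2|\zeta_1(s)|$ or $|\Delta(s)|\le2|\zeta_2(s)|$. The variable $Z_2(s)$ has density at most one and is independent of $(Z_1,\zeta_1)$. So the first event has probability at most $\EE\min\{1,4|\zeta_1(s)|\}\le4At^\beta$, and so has the second. Consequently,
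\begin{equation}\label{eq:bias}
 \EE|\widehat\tau(s,s')-\widehat\tau^\circ(s,s')|\le C(k/n)^\beta,\qquad s,s'\in\grid .
\end{equation}

We have $\tau(0,s;\theta)=\PP[E<\sqrt2\,\sigma\norm s^H\mathcal N(0,1)]$. This is a smooth function of $\sigma\norm s^H$ with positive derivative. As $\norm{s_1}=1$ and $\norm{s_2}\in[1/3,1/2]$, it follows that $\norm{\widetilde\theta-\theta}\le C\sum_j|\widehat\tau(0,s_j)-\tau(0,s_j;\theta)|$. By \eqref{eq:bias} and $\Var\widehat\tau^\circ\le C/k$,
\begin{equation}\label{eq:pilot}
 \EE\norm{\widetilde\theta-\theta}\le C\{k^{-1/2}+(k/n)^\beta\},\qquad
 \PP[|\widetilde H-H|>r_0]\le C\{k^{-1}+(k/n)^\beta\}.
\end{equation}
This settles the case $h>h_0$.

Let $h\le h_0$. Exactly one factor of $\Pi_{H'}(2^H)$ vanishes at $H'=H$, and the others are bounded away from zero there. Choose $r_0$ so that $|\partial\Pi_{H'}(2^H)/\partial H'|\ge c$ whenever $|H'-H|\le2r_0$. Let $\Omega$ be the event that $|\widetilde H-H|\le r_0$ and $\max_j|\widehat K_j-K_j(\theta)|\le c'h^H$. If $c'$ and $h_0$ are small, Lemma~\ref{lem:mom}(a) shows that, on $\Omega$, we have $|\widehat\Psi'|\ge ch^H$ throughout the interval in \eqref{eq:est}. That interval contains $H$. So, on $\Omega$,
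\[
 ch^H|\widehat H_{k,h}-H|\le|\widehat\Psi(\widehat H_{k,h})-\widehat\Psi(H)|\le2|\widehat\Psi(H)-\mu(\widetilde\theta)| .
\]
Since $\EE\widehat\Psi^\circ(H)=\mu(\theta)$, Lemma~\ref{lem:mom}, \eqref{eq:bias} and \eqref{eq:pilot} give
\[
 \EE|\widehat\Psi(H)-\mu(\widetilde\theta)|\le C\{h^HI(k,h)^{-1/2}+(k/n)^\beta\},\qquad
 \PP[\Omega^c]\le C\{k^{-1}+(k/n)^\beta h^{-H}\}.
\]
We may assume that $(k/n)^\beta h^{-H}\le1/x$, since otherwise the event in the theorem is empty. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We have $n^{-\beta}\le\eps_{n,N}(H)\le n^{-\beta/(2\beta+1)}$, the latter by taking $h=1$. Any minimizer in \eqref{eq:eps} thus has $h\ge n^{-\beta/H_-}$ and $k=o(n)$. For such $h$, changing $H$ by at most $1/\log n$ changes the criterion by a bounded factor. In particular,
\begin{equation}\label{eq:stable}
 \eps_{n,N}(H')\le C\eps_{n,N}(H)\qquad\text{if }|H'-H|\le1/\log n .
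\end{equation}
Compute the initial estimator $H'$ from the first half of the sample, with $k=\lfloor\sqrt n\rfloor$. By \eqref{eq:pilot}, $|H'-H|\le1/\log n$ with probability tending to one, uniformly. Let $(k',h')$ minimize \eqref{eq:eps} at $H'$. Apply Theorem~\ref{thm:up} to the second half, with $h=\lceil Nh'\rceil/N$ and $k=\lceil xk'\rceil$, where the constant $x$ is large in terms of $\eta$.
\end{proof}

\subsection{The information in the ranks}

Fix $H\in(0,1)$ and $C_0\ge1$. Call an amplitude \emph{admissible} if
\[
 C_0^{-1}u^H\le a(u)\le C_0\max\{u^H,u^{(1+H)/2}\},\qquad u>0 .
\]
We let the amplitude of a field depend on its height at the origin.

\begin{prop}\label{prop:info}
Let $a_0,a_1,\ldots$ be admissible, let $\QQ$ be a finite set of nonnegative integers, and let $h_*\in(0,1]$. For $q\in\QQ$, let $h_q\in(0,1]$ and $g_q(u)=\log(u/h_*)\ind\{u>h_q\}$. For $q\notin\QQ$, let $g_q=0$. Consider $n$ independent copies of $E+V$ on $\grid$, where, given $E\in[q,q+1)$, the field $V$ has amplitude $a_q\exp(\delta g_q)$. Then the Fisher information for $\delta$ at $\delta=0$ in the array of all ranks is at most
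\[
 C\sum_{q\in\QQ}\omega_q^2\,k_q\,\hat h_q^{-D}\min\{1,(1+k_q)\hat h_q^H\},
\]
where $k_q=ne^{-q}$, $\hat h_q=h_q\vee N^{-1}$ and $\omega_q=1+|\log(\hat h_q/h_*)|$. The constant depends only on $D$, $H$ and $C_0$.
\end{prop}

\begin{proof}
We split each field into independent local blocks. We then show that the ranks can be found while learning little about most blocks. Steps 1 and 2 concern a single field with admissible amplitude $a$.

\smallskip\noindent\emph{Step 1: blocks.}
Let $L=\lceil\log_2N\rceil+1$. A cell of level $l\in\{1,\ldots,L\}$ is the product of a dyadic cube of side $2^{-l}$ with $(2^{-l},2^{1-l}]$, or with $(0,2^{1-L}]$ if $l=L$. Its field is the integral of $a(u)\psi((s-x)/u)\diff\mathcal W$ over the cell. This field vanishes outside the concentric closed cube of side $3\cdot2^{-l}$. We keep the cells whose enlarged cube meets $\grid$. If the enlarged cube does not contain the origin, the field of the cell is a \emph{block} of level $l$.

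The cells at the origin are rearranged. Let $W_l$ be the sum of their fields over the levels $l,\ldots,L$. Put $W_l'=W_l-\EE[W_l\mid W_l(0)]$ and $W'_{L+1}=0$. We declare $W_l'-W_{l+1}'$ to be a further block of level $l$, and
\[
 V_1+\EE[W_1\mid W_1(0)]-W_1(0)
\]
to be the only block of level $0$. Let $\mathcal A_l$ be generated by $V_1$, by $W_{l+1}(0)$ and by the origin cells of level at most $l$. These $\sigma$-fields increase with $l$, the rearranged block of level $l$ is $\mathcal A_l$-measurable, and $W'_{l+1}$ is independent of $\mathcal A_l$. So the blocks are uncorrelated, and hence independent.

We have written $V=\sum_bV^b$ on $\grid$, with $V^b(0)=0$. A block of level $l$ vanishes outside a cube $S_b$ of side $6\cdot2^{-l}$. The cubes do not depend on $a$, and those of one level have bounded overlap.

Call a family of variables sub-Gaussian if their tails are bounded by $Ce^{-cx^2}$. Any sum of blocks is an independent summand of $V$, so by \eqref{eq:vario} its increments have variance at most $C\norm{s-s'}^{2H}$. By the Sudakov--Fernique and Borell inequalities \citep[Chapter~2]{at}, its oscillation on a cube of side $\lambda$, divided by $\lambda^H$, is sub-Gaussian. A block of level $l$ vanishes at some site within distance $C2^{-l}$ of $S_b$. Therefore the sizes
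\[
 M_b=2^{lH}\max_{s\in\grid}|V^b(s)|
\]
are sub-Gaussian.

\smallskip\noindent\emph{Step 2: the score.}
Let $\Sigma$ be the covariance matrix of $V$ on $\grid\setminus\{0\}$, and let $\Sigma_0$ be that of $B$. Admissibility gives $\Sigma\ge c\Sigma_0$. Put
\[
 Q_b=\Sigma^{-1/2}\Cov(V^b)\Sigma^{-1/2},\qquad Q(r)=\Sigma^{-1/2}\Cov(V_r)\Sigma^{-1/2},
\]
and let $Q^{(l)}$ be the sum of the $Q_b$ of level $l$. All these matrices lie between $0$ and the identity $\mathrm{Id}$, and $\sum_bQ_b=\mathrm{Id}$. We claim that
\begin{equation}\label{eq:trace}
 \tr Q(r)\le Cr^{-D}\ \ (r\le1),\qquad \tr Q(r)\le Cr^{H-1}\ \ (r\ge1),\qquad \tr Q^{(l)}\le C2^{lD}.
\end{equation}

For weights $y_s$ with sum zero, $\Var\sum_sy_sB(s)=c\int|\sum_sy_se^{\mathrm i\xi\cdot s}|^2\norm\xi^{-2H-D}\diff\xi$. Let $f$ be smooth and compactly supported with $f(0)=0$. Fourier inversion and the Cauchy--Schwarz inequality show that its restriction to the grid satisfies
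\[
 f^T\Sigma_0^{-1}f=\sup_y\frac{\{\sum_sy_sf(s)\}^2}{\Var\sum_sy_sB(s)}\le C\int|\hat f(\xi)|^2\norm\xi^{2H+D}\diff\xi .
\]
Let $G$ be a stationary Gaussian field with covariance $\chi$, and put $G_u=G(\cdot/u)-G(0)$. Then $\Cov(V_r)=\int_r^\infty a(u)^2\Cov(G_u)\diff u/u$. Take for $f$ the product of $G_u$ with a fixed smooth cutoff equal to one on $[0,1]^D$. The expected squared $L^2$ norm of a derivative of $f$ of order $p\ge0$ is $O(u^{-2p})$ for $u\le1$ and $O(u^{-2})$ for $u\ge1$. By H\"older's inequality, $\tr\{\Sigma_0^{-1}\Cov(G_u)\}$ is $O(u^{-2H-D})$ for $u\le1$ and $O(u^{-2})$ for $u\ge1$. Integration over $u$ gives the first two bounds in \eqref{eq:trace}.

For $l<L$, the blocks of level at most $l$ add up to $V_{2^{-l}}$ plus the independent field $\EE[W_{l+1}\mid W_{l+1}(0)]-W_{l+1}(0)$, whose covariance has rank at most one. So $\tr Q^{(l)}\le\tr Q(2^{-l})+1$. Finally, $\tr Q^{(L)}\le d$. This proves \eqref{eq:trace}.

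Fix $q\in\QQ$ and write $h=\hat h_q$ and $\omega=\omega_q$. Given $E\in[q,q+1)$, the score of $V$ is $\frac12(V^T\Sigma^{-1/2}\Xi\Sigma^{-1/2}V-\tr\Xi)$, where $\Xi=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ and $\dot\Sigma=\int2g_q(u)a_q(u)^2\Cov(G_u)\diff u/u$. For $u>h$ we have $g_q(u)=\log(h/h_*)+\int_h^\infty\ind\{u>r\}\diff r/r$. Hence
\[
 \Xi=\Xi_0+2\log(h/h_*)\,Q(h)+2\int_h^\infty Q(r)\frac{\mathrm dr}r,
\]
where $\Xi_0$ is the contribution of the scales $u\le h$. It vanishes unless $h=1/N$. In that case $\Cov(G_u)$ is constant for $u\le h$, so $\Xi_0$ is $\mathrm{Id}-Q(h)$ times the mean of $2g_q$ under the weight $a_q(u)^2\diff u/u$ on $(0,h]$. This mean is $O(\omega)$.

If $Q$ and $Q'$ lie between $0$ and $\mathrm{Id}$, the squared Hilbert--Schmidt norm of $Q^{1/2}Q'$ is at most $\min(\tr Q,\tr Q')$. The triangle inequality and \eqref{eq:trace} now give
\begin{equation}\label{eq:score}
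 \tr\Xi^2\le C\omega^2h^{-D},\qquad
 \tr(Q^{(l)}\Xi^2)\le C2^{lD}\{\omega+\log(2^{-l}/h)\}^2\quad\text{if }2^{-l}\ge h .
\end{equation}

\smallskip\noindent\emph{Step 3: finding the ranks.}
Reveal $E_1,\ldots,E_n$ and all blocks of level $0$. To \emph{test} a block at threshold $y$ means to ask whether $M_b\le y$, and to reveal the block if the answer is no.

For each pair $i<j$ and each site $s$ in turn, run the following procedure. It involves only the blocks of fields $i$ and $j$ whose cubes contain $s$. Let $\Delta_l(s)$ be the difference at $s$ between observations $i$ and $j$ when all blocks of level greater than $l$ are omitted. At stage $l=0,1,\ldots,L$:
\begin{itemize}
\item Reveal the blocks of level $l$ and compute $x_l=2^{lH}|\Delta_l(s)|$. If $l=L$, stop. If $x_l<1$, go to the next stage.
\item Otherwise test the blocks of levels $l'=l+1,\ldots,L$, in this order, at thresholds $c_1x_l2^{3(l'-l)H/4}$. At the first failure go to the next stage. If there is no failure, stop.
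\end{itemize}
If the tests up to level $l'$ have been passed, then, for a small enough constant $c_1$,
\[
 |\Delta_{l'}(s)-\Delta_l(s)|\le Cc_1|\Delta_l(s)|\sum_{p\ge1}2^{-pH/4}\le\tfrac12|\Delta_l(s)| .
\]
So the sign of $\Delta_L(s)$ is known when the procedure stops. The same bound, together with $x_l\ge1$, shows that any threshold applied at level $l'$ is at least
\begin{equation}\label{eq:thr}
 c_1\bigl(2^{l'H}|\Delta_l(s)|\bigr)^{3/4}\ge c\bigl(2^{l'H}|\Delta_{l'-1}(s)|\bigr)^{3/4}.
\end{equation}

Let $\TT$ be the $\sigma$-field of everything learned. It determines the ranks. Each query concerns one block and is chosen on the basis of earlier answers. By induction on the queries, the blocks are independent given $\TT$. An unrevealed block has its original law conditioned on $\{M_b\le y_b\}$, where $y_b\le\infty$ is the smallest threshold applied to it. For such a block, let $p_b$ be the mass that the original law of $M_b$ gives to $(y_b,\infty)$. For a revealed block, put $p_b=1$.

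\smallskip\noindent\emph{Step 4: little is learned about fine blocks.}
We claim that a block $b$ of level $l$ in field $i$ satisfies
\begin{equation}\label{eq:cost}
 \EE[\sqrt{p_b}\mid E_i]\le C\min\{1,(1+k_q)2^{-lH}\},\qquad q=\lfloor E_i\rfloor .
\end{equation}
This is trivial for $l=0$, so let $l\ge1$. For $j\ne i$, let $\Gamma_j$ be the minimum of $2^{lH}|\Delta_{l-1}(s)|$ over the sites in $S_b$, for the pair $\{i,j\}$. Let $M_j^*$ be the maximum of $2^{-3(l'-l)H/4}M_{b'}$ over the blocks $b'$ of these two fields that have level $l'\ge l$ and whose cubes meet $S_b$. There are $O(2^{(l'-l)D})$ such blocks at level $l'$, so $M_j^*$ is sub-Gaussian by a union bound.

Suppose that $b$ is revealed while $i$ and $j$ are compared. Either $b$ failed a test, and then $c\Gamma_j^{3/4}\le M_j^*$ by \eqref{eq:thr}. Or stage $l$ was reached. In that case $x_{l-1}<1$ or a test failed at stage $l-1$, and so $\Gamma_j\le C(1+M_j^*)$. If $b$ is never revealed, then $y_b\ge c\min_j\Gamma_j^{3/4}$ by \eqref{eq:thr}. In all cases,
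\[
 \sqrt{p_b}\le C\sum_{j\ne i}\Bigl[\ind\{\Gamma_j\le C(1+M_j^*)^{4/3}\}+\exp(-c\Gamma_j^{3/2})\Bigr].
\]
The conditional expectation of each of the two terms has the form $\PP[\Gamma_j\le\Lambda\mid E_i]$. In the first, $\Lambda=C(1+M^*_j)^{4/3}$. In the second, $\Lambda$ is an independent variable with tail $\exp(-cy^{3/2})$. Both have bounded exponential moments of every order.

Split according to $q'=\lfloor E_j\rfloor$. Given $q'$, the Gaussian fields and $\Lambda$ are independent of $E_j$. Let $O$ be $2^{lH}$ times the oscillation of $\Delta_{l-1}$ on $S_b$, and let $O'$ be the maximal modulus of its Gaussian part. Both are sub-Gaussian by Step~1. The event $\Gamma_j\le\Lambda$ confines $E_j$ to an interval of length $2^{-lH}(2\Lambda+O)$ that lies within distance $\Lambda+O'$ of $E_i$. Hence
\begin{align*}
 \PP[\Gamma_j\le\Lambda,\ \lfloor E_j\rfloor=q'\mid E_i]
 &\le e^{-q'}2^{-lH}\,\EE\bigl[(2\Lambda+O)\ind\{\Lambda+O'\ge|q-q'|-1\}\bigr]\\
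 &\le Ce^{-q'}2^{-lH}e^{-2|q-q'|}.
\end{align*}
The sum over $q'$ and $j$ is at most $Ck_q2^{-lH}$, which proves \eqref{eq:cost}.

\smallskip\noindent\emph{Step 5: most of the score remains hidden.}
Condition on $\mathbf E=(E_1,\ldots,E_n)$, and put $\eta_b=\Sigma^{-1/2}V^b$. The score of the full sample is $S=\sum_bS^b+\sum_{b<b'}S^{bb'}$, where
\[
 S^b=\tfrac12\{\eta_b^T\Xi\eta_b-\tr(\Xi Q_b)\},\qquad S^{bb'}=\eta_b^T\Xi\eta_{b'} .
\]
The second sum runs over pairs of blocks of the same field, and $\Sigma$ and $\Xi$ are those of that field. The terms are uncorrelated, with variances $\frac12\tr(\Xi Q_b\Xi Q_b)$ and $\tr(\Xi Q_b\Xi Q_{b'})$. The variances of all terms involving $b$ thus add up to at most $\tr(Q_b\Xi^2)$.

Given $\TT$, the unrevealed blocks are independent and symmetric. So the terms involving only unrevealed blocks are still uncorrelated with each other. They are also uncorrelated with the remaining terms, each of which is constant or linear in one unrevealed block.

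A centred Gaussian quadratic form $T$ satisfies $\EE T^4\le81(\EE T^2)^2$ \citep[Chapter~5]{janson}. If $\PP[\Omega^c]\le p\le1/2$, the Cauchy--Schwarz inequality therefore gives
\[
 \Var(T\mid\Omega)\ge\EE[T^2\ind_\Omega]-\frac{(\EE[T\ind_{\Omega^c}])^2}{\PP[\Omega]}\ge(1-11\sqrt p)\,\EE T^2 .
\]
For $p>1/2$ the last expression is nonpositive, so the bound also covers that case and the terms with a revealed block. Apply it with $p=p_b$ to $S^b$ and with $p=p_b+p_{b'}$ to $S^{bb'}$. This yields
\[
 \Var(S\mid\TT)\ge\Var(S\mid\mathbf E)-11\sum_b\sqrt{p_b}\,\tr(Q_b\Xi^2).
\]
The score of the ranks is the conditional expectation of $S$ given the ranks, and $\EE[S\mid\mathbf E]=0$. So their Fisher information is at most $\EE[\EE(S\mid\TT)^2]=\EE\Var(S\mid\mathbf E)-\EE\Var(S\mid\TT)$. By \eqref{eq:cost}, this is at most
\[
 C\sum_{q\in\QQ}k_q\sum_{l=0}^L\min\{1,(1+k_q)2^{-lH}\}\tr(Q^{(l)}\Xi^2),
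\]
where the matrices are those belonging to $q$. Put $h=\hat h_q$. For the levels with $2^{-l}<h$, use the first bound in \eqref{eq:score}. For the others, the minimum is at most $(2^{-l}/h)^H\min\{1,(1+k_q)h^H\}$. The second bound in \eqref{eq:score} then gives a convergent series, because $H<D$. The inner sum is thus at most $C\omega_q^2h^{-D}\min\{1,(1+k_q)h^H\}$.
\end{proof}

\subsection{Lower bounds}

\begin{lem}\label{lem:ramsey}
Let $P$ and $P'$ be absolutely continuous laws of an array $X\in\RR^{n\times d}$, let $\varphi:\RR^{n\times d}\to\{0,1\}$ be Borel, and let $\eta>0$. There are increasing homeomorphisms $T_s$ of $\RR$, one for each site, and a function $\varphi'$ of the ranks, such that $\varphi(TX)=\varphi'(X)$ with probability at least $1-\eta$ under both laws. Here $TX=(T_s(X_i(s)))_{i,s}$.
\end{lem}

\begin{proof}
Choose disjoint compact intervals $I_1<\cdots<I_M$ of equal length such that the following event has probability at least $1-\eta/2$ under both laws: all entries lie in these intervals, and no two entries at the same site lie in the same interval.

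We use the product Ramsey theorem \citep[Section~5.1]{grs}. It states that, for a given number of colours and sufficiently large finite sets $A_s$, every colouring of $\prod_s\binom{A_s}n$ is constant on $\prod_s\binom{A'_s}n$ for some subsets $A'_s\subset A_s$ of size $M$.

Draw the elements of the sets $A_s$ independently and uniformly from $[0,1]$. Almost surely, each array that has distinct entries from $A_s$ at every site $s$ is a Lebesgue point of $\varphi$. Fix such sets. A family of $n$-subsets, together with a rank array, specifies one such array. Colour the family by the resulting map from rank arrays to values of $\varphi$. Let $\varphi'$ be the constant colour given by the theorem.

Let $T_s$ map each $I_j$ affinely, with a common small slope, onto an interval centred at the $j$-th smallest point of $A'_s$. Extend $T_s$ to an increasing homeomorphism. The event above is a finite union of cubes. As the slope tends to zero, $\varphi\circ T$ converges to $\varphi'$ in Lebesgue measure on each cube. Absolute continuity completes the proof.
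\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $H=H_0$ and $\eps=\eps_{n,N}(H)$. We change the roughness of an event only at those scales where \eqref{eq:so} forces us to. The higher the event, the finer these scales are.

\smallskip\noindent\emph{Step 1: the scales.}
Put
\[
 \bar k=n\eps^{1/\beta}\in[1,n],\qquad \bar h(k)=(k/\bar k)^{\beta/H},\qquad \bar I(k)=I(k,\bar h(k)\vee N^{-1}).
\]
At $h=\bar h(k)$, the first term in \eqref{eq:eps} equals $\eps$. It follows that $\bar I\le\eps^{-2}$ on $[1,\bar k]$. Otherwise, a slight decrease of $k$ or increase of $h$ would make both terms smaller than $\eps$; at $k=h=1$, where neither move is possible, $I=1$.

As a function of $\log k$, $\log\bar I$ is the minimum of four affine functions, with slopes
\[
 1,\qquad2,\qquad1-\beta D/H,\qquad2-\beta(D-H)/H .
\]
Let $k_*$ maximize $\bar I$ on $[1,\bar k]$, and put $h_*=\bar h(k_*)$. Since $\bar I$ is strictly increasing where $\bar h<1/N$, and $\bar h(\bar k)=1$, we have $h_*\ge1/N$. Also $n^{-\beta/H}\le h_*\le1$. If $\beta$ is not an excluded value, no slope is zero, and concavity gives
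\begin{equation}\label{eq:decay}
 \bar I(k)\le\eps^{-2}\exp\{-c\,|\log(k/k_*)|\},\qquad1\le k\le\bar k .
\end{equation}
For $q\ge0$, define
\[
 k_q=ne^{-q},\qquad\nu_q=1+|\log(k_q/k_*)|,\qquad h_q=\bar h(k_q)\,\nu_q^{-1/H},
\]
and let $\QQ=\{q:k_q\ge1/100,\ h_q\le1\}$. Then
\begin{equation}\label{eq:hq}
 \nu_qh_q^H=e^{-\beta q}/\eps,\qquad\omega_q\le1+|\log(h_q/h_*)|\le C\nu_q .
\end{equation}

\smallskip\noindent\emph{Step 2: the two distributions.}
Let $\delta_n=c_2\eps$ for a small constant $c_2$. Define $\theta_1$, whose first coordinate is $H+\delta_n$, by $a_{\theta_1}(u)=a_{\theta_0}(u)(u/h_*)^{\delta_n}$. Then $\norm{\theta_1-\theta_0}\le C\delta_n\log n\le1/\log n$ for large $n$.

Let $F$ be the law of $Z$ under $\theta_0$. By lack of memory, it satisfies \eqref{eq:so} with $T_{t,s}(x)=x+\log t$ and no error. Conditioning on $B$ shows that, as $y\to\infty$,
\[
 e^y\,\PP[Z(s)>y+\gamma(s)-\log x_s\text{ for some }s]\to\ell(x;\theta_0).
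\]
Hence $F\in\FF^0_N(\theta_0)$.

Let $F'$ be the law of $E+V$, where, given $\lfloor E\rfloor=q$, the amplitude of $V$ is
\[
 a_{\theta_0}\exp(\delta_ng_q)\ \text{ if }q\in\QQ,\qquad a_{\theta_1}\ \text{ if }k_q<1/100,\qquad a_{\theta_0}\ \text{ otherwise}.
\]
The amplitude differs from $a_{\theta_1}$ for finitely many $q$ only. Those values of $q$ contribute Gaussian tails, so $F'$ has stable tail dependence function $\ell(\,\cdot\,;\theta_1)$.

To check \eqref{eq:so}, build $V$ and the field with amplitude $a_{\theta_1}$ from one white noise, independent of $E$. Let $\zeta$ be their difference. For large $n$ we have $h_*^{-\delta_n}\le2$ and $\delta_n\le(1-H)/2$. If $q\in\QQ$, the amplitudes differ only for $u\le h_q$. So \eqref{eq:vario} and \eqref{eq:hq} give
\[
 \Var\{\zeta(s)\mid E\}\le C\delta_n^2\int_0^{h_q}u^{2H}\log^2(u/h_*)\frac{\mathrm du}u\le C\delta_n^2\nu_q^2h_q^{2H}=Cc_2^2e^{-2\beta q}.
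\]
If $h_q>1$, the variance is at most $C\delta_n^2\{1+\log(1/h_*)\}^2\le C\delta_n^2\nu_q^2h_q^{2H}$, which is the same bound. If $k_q<1/100$, it is zero. Given $E>\log(1/t)$, the mean of $|\zeta(s)|$ is therefore at most $Cc_2t^\beta$. For small $c_2$ we conclude that $F'\in\FF^0_N(\theta_1)$.

\smallskip\noindent\emph{Step 3: the ranks do not separate them.}
For $0\le\delta\le\delta_n$, let $F_\delta$ have amplitude $a_{\theta_0}\exp(\delta g_q)$ for every $q$, where $g_q=0$ outside $\QQ$. Then $F_0=F$. Samples from $F_{\delta_n}$ and $F'$ can be coupled to agree unless $ne^{-\lfloor E_i\rfloor}<1/100$ for some $i$. That event has probability at most $1/100$.

On $\QQ$ we have $\nu_q\le C\log n$, so all these amplitudes are admissible with a fixed $C_0$. By Proposition~\ref{prop:info} and \eqref{eq:hq}, the Fisher information of the ranks at any $\delta\in[0,\delta_n]$ is at most
\begin{equation}\label{eq:sum}
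 C\sum_{q\in\QQ}\nu_q^2\,I(k_q,h_q\vee N^{-1})\le C\sum_{q\in\QQ}\nu_q^{2+D/H}\,\bar I(k_q).
\end{equation}
For $q\in\QQ$ we have $1/100\le k_q\le\bar k\nu_q^{1/\beta}$. As $\log\bar I$ is Lipschitz in $\log k$, \eqref{eq:decay} implies $\bar I(k_q)\le C\eps^{-2}\nu_q^Ce^{-c\nu_q}$. So \eqref{eq:sum} is at most $C\eps^{-2}$.

The probability of any event determined by the ranks has a $\delta$-derivative bounded by the square root of this information. The total variation distance between the laws of the ranks under $F$ and $F'$ is thus at most $1/100+Cc_2$. This is at most $1/4$ for small $c_2$.

\smallskip\noindent\emph{Step 4: conclusion.}
Given an estimator $\widehat H$, apply Lemma~\ref{lem:ramsey} to $\varphi=\ind\{\widehat H>H+\delta_n/2\}$ with $\eta=1/8$. The transformed distributions belong to $\FF_N(\theta_0)$ and $\FF_N(\theta_1)$. The two error probabilities of $\varphi$ add up to at least $1-1/4-2/8=1/2$. Under one of the two distributions, the estimator therefore errs by at least $\delta_n/2$ with probability at least $1/4$. By \eqref{eq:stable}, this proves the assertion.

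At an excluded value of $\beta$, \eqref{eq:decay} holds with $c=0$. Since $|\QQ|\le C\log n$, the sum \eqref{eq:sum} is at most $\eps^{-2}(\log n)^C$. The same proof applies with $c_2$ a negative power of $\log n$.
\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $h=1/M$. The criterion in \eqref{eq:eps} is at most $y\le1$ exactly when
\[
 \max\{1,\ y^{-2}M^{-D},\ y^{-1}M^{(H-D)/2}\}\le k\le n(yM^{-H})^{1/\beta}.
\]
Such a $k$ exists if and only if $y\ge\max\{n^{-\beta}M^H,R_1(M),R_2(M)\}$. This maximum equals $R_1(M)$ for $M\le N_1$, equals $R_2(M)$ for $N_1\le M\le N_2$, and equals $n^{-\beta}M^H$ beyond $N_2$. The function $R_1$ is strictly decreasing if and only if $\beta>H/D$, and $R_2$ is strictly decreasing if and only if $\beta>2H/(D-H)$. Minimize over $1\le M\le N$. At $M=N_2$, the upper limit for $k$ equals one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aff}]
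The formula for $\eps^0_{n,N}$ follows as in the previous proof, with $R_2$ omitted.

For the lower bound, repeat Steps 1--3 of the proof of Theorem~\ref{thm:main}(ii) with $kh^{-D}$ in place of $I(k,h)$. Only the slopes $1$ and $1-\beta D/H$ remain. The distributions $F$ and $F'$ lie in the affine classes. By the first bound in \eqref{eq:score}, the Fisher information of the full sample is at most $C\sum_{q\in\QQ}\omega_q^2k_q\hat h_q^{-D}$. This replaces Proposition~\ref{prop:info}, and Lemma~\ref{lem:ramsey} is not needed.

For the upper bound, it suffices to prove the analogue of Theorem~\ref{thm:up} for $k\ge4$ and small $h$. The initial estimator covers the other meshes, and the tuning is done as before. Let $\nabla_\lambda$ be the difference operator of order $D+1$ with step $\lambda e_1$. Split the selected observations into $\lfloor k/4\rfloor$ groups of four. Average the indicator
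\[
 \ind\{|\nabla_{2h}(X_1-X_2)(s)|>|\nabla_h(X_3-X_4)(s)|\}
\]
over the groups and over $s\in\grid_h$. It is unchanged by the affine maps $T_{t,s}$.

For copies of $Z$, the two differences are independent centred normal variables whose standard deviations have ratio $2^H$. The mean of the indicator is then $(2/\pi)\arctan2^H$. The correlations between such differences at $s$ and $s'$ are $O\{(1+\norm{s-s'}/h)^{2H-2D-2}\}$. The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation \citep[Chapter~10]{janson}. So the average has variance $O(h^D/k)$.

The coupling changes an indicator only if the two moduli, computed from the $Z_i$, differ by at most $C|\zeta_i(s')|$ for one of finitely many $i$ and $s'$. The difference $\nabla Z_{i'}(s)$ of the observation $i'$ paired with $i$ has density at most $Ch^{-H}$. It is independent of the other three observations and their errors. The change therefore has probability $O((k/n)^\beta h^{-H})$. Inverting $H\mapsto(2/\pi)\arctan2^H$ on $[H_-,H_+]$ gives the required bound.
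\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
The noise has light tails, so the stable tail dependence function is that of $Y$. Write $Y=\max_i\xi_iW_i$. Here $\xi_1>\xi_2>\cdots$ are the points of a Poisson process with intensity $\xi^{-2}\diff\xi$, and the $W_i$ are independent copies of $\exp(\sigma B-\gamma)$. In particular $Y(0)=\xi_1$.

It suffices to treat small $t$. The $(1-t)$-quantile $y$ of $X(0)$ is of order $1/t$, and
\[
 \PP[X(0)>y\ge\xi_1]\le\PP[|\epsilon(0)|>y/2]+4y^{-2}\,\EE|\epsilon(0)|=O(t^2).
\]
At a total variation cost $O(t)$, we may thus condition on $\xi_1>y$ instead of $X(0)>y$. The law of $\log(\xi_1/y)$ is then within $O(t)$ of the standard exponential law in total variation, and this variable is independent of $W_1$.

Given $\xi_1$ and $W_1$, the probability that another term exceeds $\xi_1W_1(s)$ at $s$ is at most $1/\{yW_1(s)\}$. If no other term does, then
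\[
 0\le\log X(s)-\log\{\xi_1W_1(s)\}\le|\epsilon(s)|/\{yW_1(s)\}.
\]
Since $\EE[1/W_1(s)]=e^{2\gamma(s)}$ is bounded on $[0,1]^D$, condition \eqref{eq:so} holds with $\beta=1$ and $T_{t,s}(x)=\log(x/y)+\gamma(s)$. These maps are affine in $\log x$, with slope one.
\end{proof}

\end{document}
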